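\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\title{The synaptic depth needed for robust on-line learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\sign}{\operatorname{sign}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\law}{\operatorname{law}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An $N$-dimensional Ising perceptron is to be learned on-line by an arbitrary
algorithm with $L^N$ states. The source of the examples sees the student's
state. It may bias the Gaussian input distribution by a bounded relative entropy
and mislabel a vanishing fraction of the inputs. For $L\le N^\gamma$ with
$\gamma<1/2$ we prove that such a source can keep the overlap with the teacher
vanishingly small at all times, whereas Hebbian learning with $L$ of order
$\sqrt N$ tolerates any bounded bias. For $L=N^{o(1)}$ a vanishing bias
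suffices. In this case, even if all labels are correct, exchanging a vanishing
fraction of the examples prevents learning for $\exp(N^{1-\delta})$ steps.
\end{abstract}

A neural network which is trained on-line sees each example once. Whatever this
student is to retain about the teacher, the rule behind the examples, must be
held in its couplings. In a physical device each of the $N$ couplings has a
finite number $L$ of values, and one would like to know how large this depth
must be for learning to be possible at all.

Kinzel and Urbanczik \cite{KU} raised the question for a teacher with binary
couplings. They found that a student with $L=2$ cannot increase a finite mean
overlap in a single step, and that truncated Hebbian learning needs $L$ of order
$\sqrt N$. They expected that no other algorithm would do better. The same
scaling appears in later rules with hidden synaptic states \cite{Bal}.

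For general algorithms and perfectly random examples, however, there is no
threshold for learning as such. A student with $L=2$ can set aside $O(\ln N)$ of
its bits as a counter and determine the other couplings one after another, by
majority votes over fresh examples. The closest rigorous results known to us
accordingly concern the speed of learning. Braverman, Garg and Woodruff
\cite{BGW} showed that computing many majorities costs a logarithmic number of
bits for each. For the estimation of a Gaussian mean, Wu, Wang and Deng
\cite{WWD} determined the whole trade-off: at fixed accuracy, having $O(N)$
instead of order $N\ln N$ bits costs only a factor of order $\ln N$ in the
number of examples. Much larger penalties are known for problems whose examples
carry no Hebbian signal \cite{Raz,PGVSV}.

The counting scheme relies on the signal being present in just the coupling
which is being watched. Here we show that every way of getting below the
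exponent $1/2$ is fragile. We let the distribution of the examples depend, to a
bounded extent, on the state of the student. Then no algorithm with
$L\le N^\gamma$, $\gamma<1/2$, can be sure of a finite overlap, however many
examples it is given. Hebbian learning with $L$ of order $\sqrt N$ still
achieves one after $N$ examples. Adversaries who see the state of an algorithm
have been studied for worst case data streams \cite{Ajt} and for finite state
tests of two hypotheses \cite{MP}.

Let the teacher $B$ be uniform on $\{-1,1\}^N$, and let $G$ be the standard
Gaussian measure on $\mathbb R^N$. A \emph{rule of depth $L$} has a state $J_t$
in a set of at most $L^N$ elements, and $J_0$ is independent of $B$. At step $t$
it receives an input $\xi_t\in\mathbb R^N$ with a label $\sigma_t=\pm1$ and
draws $J_{t+1}$ from an arbitrary distribution depending on
$(t,J_t,\xi_t,\sigma_t)$. Its estimate $\tilde B_t$ is any function of $(t,J_t)$
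with $|\tilde B_t|^2\le N$, and its overlap is
$R_t=N^{-1}\E\,B\cdot\tilde B_t$. There is no restriction on the encoding or on
the computation done within a step.

A \emph{source} draws $(\xi_t,\sigma_t)$ from a distribution depending on
$(t,B,J_t)$. Writing $K$ for relative entropy, we call it a
\emph{$(C,\eta)$-source} for the rule if for every $t$
\begin{equation}
\E\,K\big(\law(\xi_t\mid B,J_t)\,\|\,G\big)\le C ,\qquad
\Prob\big(\sigma_t\ne\sign(B\cdot\xi_t)\big)\le\eta . \label{source}
\end{equation}
The first quantity will be called the bias. Both conditions are averages over
$B$ and $J_t$, and $C=\eta=0$ is the usual scenario. The constant $C$ bounds the
relative entropy of the whole input vector, not of a single component.

Let $H$ be the Gaussian tail function and $h$ the binary entropy in nats. For
$\tau>0$ put
\begin{equation}
D=-\ln H(\tau),\qquad \mu=\frac{e^{-\tau^2/2}}{\sqrt{2\pi}\,H(\tau)}>\tau ,
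\end{equation}
and define
\begin{equation}
C_+(\gamma)=\inf\left\{\frac{D+h(a)}{a}-\ln2\;:\;\tau>0,\ \
a=1-\frac{2\gamma\mu^2}{\tau^2}>0\right\}. \label{cplus}
\end{equation}
Since $\mu/\tau\to1$ for large $\tau$, this is finite for $0<\gamma<1/2$. The
choice $\tau=\gamma^{1/3}$ shows that $C_+(\gamma)\to0$ as $\gamma\to0$.

\begin{theorem}\label{main}
Let $0<\gamma<1/2$, $C>C_+(\gamma)$ and $\eta>0$. There is a constant $c$ such
that, for all large $N$, every rule of depth $L\le N^\gamma$ has a
$(C,\eta)$-source for which $R_t\le c/\sqrt{\ln N}$ at all times $t$.
\end{theorem}

To prove this we draw $k=o(N)$ examples once, too few to yield a finite overlap,
and recycle them for ever. At each step the stored examples are displaced so
that they look fresh to the student, and one of them is presented. That
randomness can be reused against an observer with little memory is an idea of
Nisan and Zuckerman \cite{NZ}. The difficulty here is that the labels must stay
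correct although the displacement is computed without knowing $B$. We shall find
that the student can force a total squared displacement of about $2N\ln L$,
while spoiling the $r$-th example from the end of the list takes about $N/r$.
The sum of the latter is close to $N\ln N$, which explains the exponent $1/2$.
Related sums over time scales produce the logarithms in \cite{BGW,WWD}.

We begin with two tools. The entropy inequality
\begin{equation}
\E_P f\le K(P\|Q)+\ln \E_Q\, e^{f} \label{dv}
\end{equation}
implies, if $Q$ is $G$ or the uniform measure on a cube and $u$ is a unit
vector,
\begin{equation}
|\E_P\, x|^2\le 2K(P\|Q),\qquad \E_P\,(u\cdot x)^2\le4K(P\|Q)+2 . \label{mom}
\end{equation}
Indeed, in both cases $\E_Q e^{v\cdot x}\le e^{|v|^2/2}$ and
$\E_Q e^{(u\cdot x)^2/4}\le\sqrt2$.

Next, to \emph{present} a random vector $x$ will mean to draw an independent
fair sign $\sigma$ and to give the student $(\xi,\sigma)=(\sigma x,\sigma)$. The
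label is correct if $B\cdot x>0$. Let $Q=\law(x\mid B,J)$ and suppose that
$\Prob(B\cdot x\le0)\le p\le1/2$. Then
\begin{equation}
\E\,K\big(\law(\xi\mid B,J)\,\|\,G\big)\le\E\,K(Q\|G)-\ln2+h(p). \label{bias}
\end{equation}
For $K(Q\|G)$ is the relative entropy of $(\xi,\sigma)$ with respect to the
product of $G$ and a fair sign. By the chain rule it equals the relative entropy
of $\xi$, plus $\ln2$, minus the conditional entropy of $\sigma$ given $\xi$. By
Fano's inequality the mean of the last term is at most $h(p)$.

Now fix $\tau>0$. Given $B$, let $x_1,x_2,\ldots$ be independent samples of $G$
conditioned on $B\cdot x>\tau\sqrt N$, and write $y_j=(x_1,\ldots,x_j)$. Each
sample has mean $\mu B/\sqrt N$ and relative entropy $D$ with respect to $G$.
Hence any $r$ of them add at most $rD$ to the mutual information with $B$.

We need to know how fast these examples move the posterior mean. For the
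analysis only, we reveal a few couplings, as in \cite{Mon}. Let
$n=\lfloor N/\ln N\rfloor$. Independently of everything else, take a uniformly
random ordering of the sites and a uniform $\nu\in\{n,\ldots,2n-1\}$, and let
$A$ consist of the first $\nu$ sites. Put $W=(A,(B_i)_{i\in A})$ and
$m_j=\E[B\mid W,y_j]$.

\begin{lemma}\label{slope}
We have $\E|m_j|^2=O(n)$ for $j\le n$. For large $N$ there is a nonrandom $k$
with $N/\ln^3N\le k\le n$ such that, with $r_j=k-j+1$,
\[
|m_k-m_{j-1}|^2/r_j\to\mu^2
\]
in probability, uniformly in $1\le j\le k$.
\end{lemma}

\begin{proof}
Let $F(j)=\E|m_j|^2-\E\nu$. Since $m_j$ is a martingale, $F$ is nondecreasing,
and $F(0)=0$. We first show
\begin{equation}
F(n)\le(\mu^2+o(1))\,n , \label{Fn}
\end{equation}
which contains the first claim. For $i<N$ let
$q_i=\E\big(\E[B_N\mid y_n,B_1,\ldots,B_i]\big)^2$. This is nondecreasing in
$i$, so by permutation symmetry $F(n)\le Nq_{2n}$. Fix a small $s>0$, where the
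rounding of $sN$ is immaterial, and let $U=(B_1,\ldots,B_{sN})$. The chain rule
and (\ref{mom}) give
\begin{equation}
\tfrac12(sN-2n)\,q_{2n}\le I(y_n;U)\le\sum_{j=1}^n\E\int g_j\ln g_j\,dG .
\label{chain}
\end{equation}
Here $g_j(x)=\E[\phi(B\cdot x/\sqrt N)\mid U,y_{j-1}]$, with
$\phi(z)=1_{z>\tau}/H(\tau)$, is the conditional density of $x_j$.

For every $B$ which extends $U$, averaging $\phi(B\cdot x/\sqrt N)$ over the
last $N-sN$ components of $x$ gives the same function
\[
\bar g=\frac1{H(\tau)}\,H\left(\frac{\tau-\sqrt s\,z}{\sqrt{1-s}}\right),
\]
where $z$ is the component of $x$ along the unit vector $(U,0)/\sqrt{sN}$. So
$\bar g$ is an orthogonal projection of $g_j$ in $L^2(G)$, and
\[
\E\int(g_j-\bar g)^2dG=\E\,\Phi(B\cdot B'/N)-\Phi(s).
\]
In this formula $B'$ is an independent copy of $B$ given $(U,y_{j-1})$, and
$\Phi(q)=\E\,\phi(z)\phi(z')$ for standard Gaussians with correlation $q$.
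Applying (\ref{mom}) to the components of $B$ outside $U$ yields
$\E(B\cdot B'-sN)^2\le N(4nD+2)=o(N^2)$. As $\Phi$ is bounded and continuous,
$\E\int(g_j-\bar g)^2dG\to0$ uniformly in $j\le n$. All these densities are
bounded by $1/H(\tau)$, so each term on the right of (\ref{chain}) tends to
$d(s)=\int\bar g\ln\bar g\,dG$. Thus $\limsup F(n)/n\le2d(s)/s$.

For $s\to0$, the function $(\bar g-1)/\sqrt s$ tends to $\mu z$ and is bounded
by a multiple of $1+|z|$. Further, $g\ln g-g+1$ lies between $0$ and $(g-1)^2$
and is asymptotic to $(g-1)^2/2$ at $g=1$. Dominated convergence gives
$2d(s)/s\to\mu^2$, and (\ref{Fn}) follows.

Choose $\delta_N\to0$ with $\delta_N\ge1/\ln N$ and $F(n)\le(\mu^2+\delta_N)n$.
Let $k$ minimize $F(j)-(\mu^2+2\delta_N)j$ over $0\le j\le n$. The minimum is at
most $-\delta_Nn$ and $F\ge0$, so $k\ge\delta_Nn/(\mu^2+2\delta_N)\ge N/\ln^3N$.
By minimality, $\Delta=m_k-m_{j-1}$ satisfies
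\[
\E|\Delta|^2=F(k)-F(j-1)\le(\mu^2+2\delta_N)\,r_j .
\]
We compare $\Delta$ with the Hebbian vector $v=\mu(x_j+\cdots+x_k)/\sqrt N$.
Since $v$ is a function of $y_k$,
\[
\E\,\Delta\cdot v=\E\,(B-m_{j-1})\cdot v
=\mu^2r_j\big(1-\E|m_{j-1}|^2/N\big)=(\mu^2-o(1))\,r_j .
\]
The part of $v$ orthogonal to $B$ has squared length $\mu^2r_j\chi^2_{N-1}/N$,
and the part along $B$ has second moment $O(r_j^2/N)=o(r_j)$. So
$|v|^2/r_j\to\mu^2$ in $L^1$. Together these estimates give
$\E|\Delta-v|^2=o(r_j)$, uniformly in $j$.
\end{proof}

The stored data will be $Y=(y,Z)$ with $y=y_k$. Here $Z$ is an optional message,
a function of $(B,y)$ with $I(B;Z\mid y)\le b$. It is empty in the proof of
Theorem \ref{main} and will be needed afterwards. Take an integer $r_*$ with
$(1+b)\ln^2N\le r_*\le k$, and give the stored examples the weights
\begin{equation}
w_j=\frac1{\Gamma\max(r_j,r_*)},\qquad
\Gamma=\sum_{j=1}^k\frac1{\max(r_j,r_*)}\ge\ln\frac k{r_*} .
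\end{equation}
Let $J$ be any random variable with at most $N^{\gamma N}$ values which is
independent of $B$ given $Y$. All estimates below are uniform in the choice of
$J$.

\begin{lemma}\label{recycle}
From $(y,J)$ and independent randomness one can generate vectors
$x_j'=x_j-e_j$, $1\le j\le k$, such that
\begin{equation}
\sum_jw_j\,\E\,K\big(\law(x_j'\mid B,J,y_{j-1})\,\|\,G\big)\le D+b/r_*
\label{fresh}
\end{equation}
and, with probability at least $1-2/N$,
\begin{equation}
\sum_j|e_j|^2\le(2\gamma+o(1))\,N\ln N. \label{budget}
\end{equation}
\end{lemma}

\begin{proof}
Given $J=v$, the list $y$ has a density $\rho\le e^{kD}/\Prob(J=v)$ with respect
to $G^k$. Join the partial sums of the $x_j$ by independent Brownian bridges.
This gives a path $X$ on $[0,k]$ with $X(j)-X(j-1)=x_j$, whose law given $J=v$
has density $\rho$ with respect to Wiener measure.

We use F\"ollmer's drift \cite{Foe,Leh}. If the law of $X$ has a bounded density
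$\rho$ with respect to Wiener measure, there is a process $u$ adapted to $X$,
with $V=\int_0^k|u|^2<\infty$ almost surely, such that $X'=X-\int_0^\cdot u$ is
a Brownian motion in the filtration of $X$ and
\begin{equation}
\ln\rho=\int_0^k u\cdot dX'+\frac V2 . \label{foe}
\end{equation}
(The martingale $M$ of conditional expectations of $\rho$ under Wiener measure
defines $u$ through $dM=Mu\cdot dX$. The claims are then Girsanov's theorem and
It\^o's formula.) Put $x_j'=X'(j)-X'(j-1)$. Then $e_j=\int_{j-1}^ju$ and
$\sum_j|e_j|^2\le V$.

Let $\beta=1/\ln N$. The mean of $\exp(-\beta\int u\cdot dX'-\beta^2V/2)$ is at
most $1$, so by (\ref{foe})
\[
(1-\beta)V/2\le\ln\rho+\ln^2N
\]
with probability at least $1-1/N$. Also with probability at least $1-1/N$, the
value taken by $J$ has probability at least $N^{-\gamma N-1}$, and then
$\ln\rho\le kD+(\gamma N+1)\ln N$. This proves (\ref{budget}).

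Given $(J,y_{j-1})$, the vector $x_j'$ has law $G$. Hence the $j$-th mean
relative entropy in (\ref{fresh}) equals $I(x_j';B\mid J,y_{j-1})$. Since $x_j'$
is a function of $J$, $y_j$ and the bridges, this is at most
$I_j=I(x_j;B\mid J,y_{j-1})$. By the chain rule, and because $J$ is independent
of $B$ given $Y$,
\[
\sum_{i=j}^kI_i\le I(x_j,\ldots,x_k,J;B\mid y_{j-1})
\le I(x_j,\ldots,x_k,Z;B\mid y_{j-1})\le r_jD+b .
\]
The weights $w_j$ are nondecreasing in $j$ and constant on the last $r_*$
indices. So $w$ is a mixture of uniform distributions on sets $\{j,\ldots,k\}$
with $r_j\ge r_*$, and (\ref{fresh}) follows.
\end{proof}

Fix $0<\tau'<\tau$ and call the index $j$ \emph{good} if
\begin{equation}
\mu^2\max(r_j,r_*)\,|e_j|^2\le\tau'^2N. \label{good}
\end{equation}
This can be checked without knowing $B$, and it implies $|e_j|^2\le N/r_*$. Any
other index has $|e_j|^2>\tau'^2N\Gamma w_j/\mu^2$. So when (\ref{budget})
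holds,
\begin{equation}
\sum_{j\ \mathrm{not\ good}}w_j\le
(2\gamma+o(1))\,\frac{\mu^2}{\tau'^2}\,\frac{\ln N}\Gamma . \label{bad}
\end{equation}
A good $e_j$ may still be far longer than the margin $\tau$. The next lemma
shows that it nevertheless leaves the label intact.

\begin{lemma}\label{label}
For every fixed $\tau''>\tau'$,
\[
\sum_jw_j\,\Prob\big(j\ \mbox{is good},\ B\cdot e_j>\tau''\sqrt N\big)\to0 .
\]
\end{lemma}

\begin{proof}
Draw $j$ from $w$, independently of everything else. With $m_*=\E[B\mid W,Y]$,
write
\[
B=m_{j-1}+(m_k-m_{j-1})+(m_*-m_k)+(B-m_*).
\]
We bound the product of each term with $e_j$ on the event that $j$ is good.

For the first term, the unit vector $u=m_{j-1}/|m_{j-1}|$ is a function of
$(A,B,y_{j-1})$. By (\ref{mom}), $\E(u\cdot x_j)^2\le4D+2$. As $A$ is
independent of the construction, (\ref{mom}) and (\ref{fresh}) also give
$\E(u\cdot x'_j)^2=O(1)$. So $u\cdot e_j$ is bounded in probability. Since
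$\E|m_{j-1}|^2=o(N)$, we get $m_{j-1}\cdot e_j=o(\sqrt N)$ in probability.

The second term contributes at most $(\tau'+o(1))\sqrt N$ in probability, by
Lemma \ref{slope}, (\ref{good}) and the Cauchy--Schwarz inequality.

For the third term, expand $I(B;Z\mid y)\le b$ by the chain rule along the
random ordering of the sites. The site following the first $i$ is uniform among
the rest. By Pinsker's inequality its term in the expansion is therefore at
least $\E[\,|m_*-m_k|^2\mid\nu=i\,]/(2N)$, for $n\le i<2n$. Averaging over $i$
gives $\E|m_*-m_k|^2\le2bN/n$. So the contribution of this term has second
moment at most $2bN^2/(nr_*)=o(N)$.

For the last term, note that $e_j$ is independent of $B$ given $(W,Y)$. Thus
$m_*\cdot e_j$ is the best mean square estimate of $B\cdot e_j$ from
$(W,Y,j,e_j)$. Another estimate is $(N/\nu)\sum_{i\in A}B_i(e_j)_i$. Given $B$,
$j$ and $e_j$, it is unbiased and has variance at most $(N/n)|e_j|^2$, because
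$A$ is a random sample of the sites. So the contribution of this term has second
moment at most $N^2/(nr_*)=o(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{cplus}) and continuity we can fix $0<\tau'<\tau$ and
$0<a<1-2\gamma\mu^2/\tau'^2$ with $(D+h(a))/a-\ln2<C$. Take $Z$ empty, $b=0$ and
$r_*=\lceil\ln^2N\rceil$, so that $\Gamma\ge(1-o(1))\ln N$. By (\ref{bad}) the
good indices have total weight at least $a$, with probability $1-o(1)$. If they
do, draw $j$ from $w$ conditioned on being good. Otherwise draw it from $w$.
Present $x=x_j'$.

In either case no index has a probability greater than $w_j/a$. Since
$B\cdot x_j>\tau\sqrt N$, Lemma \ref{label} with $\tau''=\tau$ gives
$\Prob(B\cdot x\le0)=o(1)$.

To bound the bias let $Q=\law(x\mid B,J)$ and
$\bar Q=\sum_jw_j\law(x'_j\mid B,J)$. Convexity and (\ref{fresh}) give
$\E K(\bar Q\|G)\le D$. As $aQ\le\bar Q$, we may write $\bar Q=aQ+(1-a)Q'$ with
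a probability measure $Q'$. Then
\begin{align*}
aK(Q\|G)+(1-a)K(Q'\|G)&=K(\bar Q\|G)+aK(Q\|\bar Q)+(1-a)K(Q'\|\bar Q)\\
&\le K(\bar Q\|G)+h(a).
\end{align*}
So $\E K(Q\|G)\le(D+h(a))/a$. By (\ref{bias}), both conditions in (\ref{source})
hold once $N$ exceeds a bound which does not depend on $J$.

Now draw $Y$ once and carry out this step for $t=0,1,2,\ldots$, each time with
$J=J_t$ and fresh randomness. The step uses only $Y$, $J_t$ and their joint law.
By induction $J_t$ is independent of $B$ given $Y$, so the step can always be
repeated, and $I(B;J_t)\le I(B;Y)\le kD$. From (\ref{mom}),
\begin{equation}
R_t^2\le N^{-1}\,\E\big|\E[B\mid J_t]\big|^2\le2I(B;Y)/N\le2D/\ln N .
\label{overlap}
\end{equation}

It remains to eliminate the stored data. Define the source by drawing
$(\xi_t,\sigma_t)$ from its conditional law given $(B,J_t)$ in the process just
constructed. By induction on $t$, the law of $(B,J_t,\xi_t,\sigma_t)$ is the
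same in both processes. Both (\ref{source}) and $R_t$ depend on this law only.
\end{proof}

For small depths one can dispense with wrong labels altogether. Call a source
\emph{$\varepsilon$-honest} if all its labels are correct and, for every $t$,
the mean total variation distance of $\law(\xi_t\mid B,J_t)$ from $G$ is at most
$\varepsilon$. Such a source can be realized by taking perfectly random examples
and exchanging each, with overall probability at most $\varepsilon$, for another
correctly labelled one.

\begin{theorem}\label{honest}
For all $\delta,\varepsilon\in(0,1)$ there are $\gamma,c>0$ such that, for all
large $N$, every rule of depth $L\le N^\gamma$ has an $\varepsilon$-honest
source for which $R_t\le c/\sqrt{\ln N}$ at all times $t\le\exp(N^{1-\delta})$.
\end{theorem}

\begin{proof}
We use the message $Z$ to split the posterior into concentrated pieces, an
elementary relative of the decompositions in \cite{Aus}. Let
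$\ell=2N^{1-\delta}$ and $\omega^2=N^{1-\delta/2}$. Given $y$, start with the
support of the posterior as a single cell. Suppose that in some cell, with
conditional mean $m$, the event $(B-m)\cdot u>\omega$ has conditional
probability $q>e^{-\ell}$ for a unit vector $u$. Then split the cell into this
event and its complement. Both are nonempty, so the procedure terminates.

Splitting a cell of mass $\pi$ raises the entropy of the partition by
$\pi h(q)\le\pi q(\ell+1)$. It raises the mean squared length of the conditional
mean by at least $\pi q\omega^2$, and that quantity cannot exceed $N$. So if $Z$
is the final cell containing $B$, then
\[
I(B;Z\mid y)\le N(\ell+1)/\omega^2\le b:=3N^{1-\delta/2} .
\]
Moreover $m=\E[B\mid Y]$ satisfies, for every vector $e$,
\begin{equation}
\Prob\big((B-m)\cdot e>\omega|e|\;\big|\;Y\big)\le \exp(-\ell). \label{conc}
\end{equation}

Take $r_*=\lceil N^{1-\delta/4}\rceil$, so that $\Gamma\ge(\delta/4-o(1))\ln N$,
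and take $\tau'=\tau/2$. Draw $j$ from $w$. Present $x_j'$ if
\begin{equation}
m\cdot e_j+\omega|e_j|\le\tau\sqrt N , \label{test}
\end{equation}
and present $x_j$ otherwise. Since $(j,e_j)$ is independent of $B$ given $Y$,
(\ref{conc}) shows that the label is wrong with probability at most
$\exp(-\ell)$.

By (\ref{bad}), $j$ is good except with probability $p+o(1)$, where
$p=32\gamma\mu^2/(\delta\tau^2)$. For good $j$ we have $\omega|e_j|=o(\sqrt N)$.
Outside an event of probability $o(1)$ we also have
$B\cdot e_j\le\frac34\tau\sqrt N$, by Lemma \ref{label}, and
$m\cdot e_j\le B\cdot e_j+\omega|e_j|$, by (\ref{conc}) applied to $-e_j$. So
with probability at least $1-p-o(1)$ both (\ref{test}) and $B\cdot x_j'>0$ hold.

If $x_j'$ were always presented, (\ref{fresh}) and (\ref{bias}) would bound the
bias by $D-\ln2+h(p)+o(1)$, provided $p<1/2$. By Pinsker's inequality, the mean
total variation distance of the actual input from $G$ is therefore at most
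\[
\sqrt{(D-\ln2+h(p))/2}+p+o(1).
\]
Choosing first $\tau$ and then $\gamma$ small makes this less than
$\varepsilon/2$.

Iterate this step and eliminate $Y$ as before. Since $I(B;Y)\le kD+b$, the
argument of (\ref{overlap}) gives $R_t=O(1/\sqrt{\ln N})$. Finally, correct all
wrong labels, and use perfectly random examples after time
$T=\exp(N^{1-\delta})$. Up to time $T$ this changes the process with probability
at most $(T+1)\exp(-\ell)\le2/T$, which is negligible both for the overlap and
for the total variation distance.
\end{proof}

We now turn to depths of order $\sqrt N$ and show that there the classical rules
withstand both kinds of source. Let $\Lambda=\lceil\lambda\sqrt N\rceil$, let the
couplings take values in $\{-\Lambda,\ldots,\Lambda\}$, and start from $J=0$.
Given an example, round each component of $x=\sigma\xi$ at random to a
neighbouring integer, without changing its mean, and call the result $\hat x$.
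The truncated Hebbian step of \cite{KU} then becomes
\begin{equation}
J_i'=\max\big(-\Lambda,\min(\Lambda,J_i+\hat x_i)\big). \label{hebb}
\end{equation}
Applying it to only $\lceil2\gamma N\rceil$ fixed sites, and leaving the other
couplings at zero, gives a rule of depth $O(N^\gamma)$. Define
\begin{equation}
C_-(\gamma)=\sup_{\theta>0}
\Big\{-\frac{\theta^2}2-\ln\big(2H(\theta\sqrt{2\gamma})\big)\Big\}.
\end{equation}
This is positive for $\gamma>0$. Because
$H(\theta)\sim e^{-\theta^2/2}/(\sqrt{2\pi}\,\theta)$, it diverges as
$\gamma\to1/2$, and $C_-(1/2)=\infty$.

\begin{theorem}\label{upper}
(a) Let $0<\gamma\le1/2$ and $C<C_-(\gamma)$. There are $\lambda,\eta,c>0$ such
that, for large $N$, the Hebbian rule on $\lceil2\gamma N\rceil$ sites with
$\tilde B=J/\Lambda$ has $R_N\ge c$ for every $(C,\eta)$-source.

(b) Apply (\ref{hebb}) to all sites, but only when $J\cdot x\le0$ and
$|x|^2\le2N$. Put $\tilde B=\sqrt NJ/|J|$, or $\tilde B=0$ if $J=0$. For every
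$\varepsilon$-honest source, the average of $R_t$ over
$0\le t<T=\lceil\lambda^2N\rceil$ is at least
$1-\sqrt{2\pi}\,(2/\lambda+\sqrt\varepsilon)-o(1)$.
\end{theorem}

\begin{proof}
(a) The chain rule used for (\ref{bias}) shows that the conditional law $Q$ of
$x$ has $\E K(Q\|G)\le C+\ln2$. Let $U$ be the set of active sites and
$z_U=\sum_{i\in U}B_ix_i/\sqrt{|U|}$. For
$f=-\theta z_U-\kappa\,1_{B\cdot x\le0}$ with $\theta,\kappa>0$ we have
$\E_Ge^f\le e^{\theta^2/2}(H(\theta\sqrt{2\gamma})+e^{-\kappa})$. So (\ref{dv})
gives
\[
\theta\,\E z_U\ge-C-\frac{\theta^2}2
-\ln\big(2H(\theta\sqrt{2\gamma})+2e^{-\kappa}\big)-\kappa\eta .
\]
Choosing $\theta$, then a large $\kappa$, then a small $\eta$, we obtain
$\E z_U\ge c_0>0$ at every step.

For $i\in U$ let $S_i(t)$ be the untruncated sum of the first $t$ increments,
and let $M_i=\max_{t\le N}|S_i(t)|$. By (\ref{mom}), the conditional mean of
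$\hat x$ given $B$ and the past has mean squared length at most $2(C+\ln2)$.
From (\ref{dv}) with $f=|x|^2/4$ we get
$\E|\hat x|^2\le4(C+\ln2)+2N\ln2+N/4\le2N$. Splitting $S_i$ into drift and
martingale, and using Doob's inequality for the latter, yields
$\sum_i\E M_i^2\le c_1N^2$ with $c_1=16+4(C+\ln2)$.

After $N$ steps $J_i=S_i(N)$ unless $M_i>\Lambda$, and in that case the two
differ by at most $2M_i\le2M_i^2/\Lambda$. Hence
\[
\E\,B\cdot J\ge\big(c_0\sqrt{2\gamma}-2c_1/\lambda\big)N^{3/2}.
\]
Take $\lambda$ large and divide by $\Lambda N$.

(b) Let $z=B\cdot x/\sqrt N\ge0$ and let $\chi$ indicate an update. Truncation
is the projection onto a box which contains $\Lambda B$. So, on average over the
rounding, an update changes $|J-\Lambda B|^2$ by at most $3N-2\Lambda\sqrt Nz$.
The initial value is $\Lambda^2N$, and therefore
\[
\frac1T\sum_{t<T}\E\,\chi_tz_t\le\frac{\Lambda^2N+3NT}{2\Lambda\sqrt N\,T}
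=\frac2\lambda+o(1).
\]
For a perfectly random example and $J\neq0$, the mean of $z\,1_{J\cdot x\le0}$
is $(1-B\cdot\tilde B/N)/\sqrt{2\pi}$, and for $J=0$ it is larger than this
expression. By the Cauchy--Schwarz inequality, the condition $|x|^2\le2N$ lowers
the mean by $o(1)$, and the exchanged examples lower it by at most
$\sqrt\varepsilon$. Thus
$\E\chi_tz_t\ge(1-R_t)/\sqrt{2\pi}-\sqrt\varepsilon-o(1)$, which proves the
claim.
\end{proof}

So for depth $L=O(N^\gamma)$ and vanishing label noise, the largest bias which
any algorithm can tolerate lies between $C_-(\gamma)$ and $C_+(\gamma)$. It
vanishes as $\gamma\to0$ and becomes infinite exactly at $\gamma=1/2$. In this
sense the exponent found in \cite{KU} for Hebbian learning is the exponent for
all on-line algorithms, whatever the training time.

We have treated only Gaussian inputs, and we have not determined the critical
bias between the two bounds. We expect $C_-$ to be the true value. This would
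mean that a student with too few states can do no better than to give the full
depth $\sqrt N$ to as many couplings as it can afford.

\end{document}
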